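# A Lovász Local Lemma for Iterated Rounding with Slack

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dependent rounding and iterated rounding make a fractional point integral while holding linear constraints fixed. The Lovász local lemma (LLL) avoids any number of locally sparse bad events, but its standard form needs independent choices. In their work on multipath routing, Chekuri and Idleman [8] obtained an LLL congestion bound by doing away with dependent rounding, and remarked that they knew no easy way to have both.

We show that one can have both for every rounding procedure with *slack* $\delta>0$, meaning that it always leaves $\delta$ degrees of freedom per fractional variable. Bad events are covered by Chernoff-type tests, and the local condition uses the $\delta$-th powers of their slightly inflated expectations. The output has exact marginals, keeps the guarantees of the procedure, and avoids every bad event. For $r$-CNF formulas and marginals $1/2$, each variable may occur in $2^{\delta r}/(120r^4)$ clauses. This exponent is optimal when $1/\delta$ is an integer. We apply the result to discrepancy and to multipath routing with given candidate paths. The algorithm takes expected polynomial time in real arithmetic.

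**Keywords and phrases** local lemma, iterated rounding, dependent rounding, discrepancy, multipath routing

## 1 Introduction

A fractional routing can be rounded in several classical ways. Independent rounding and a union bound lose a factor $O(\log n/\log\log n)$ in congestion [18]. When paths have at most $d$ edges, the Lovász local lemma [11, 16] reduces the factor to $O(\log d/\log\log d)$ [21]. Linear algebra gives an additive error of $d$ instead [6, 14]. The last two bounds are independent of the size of the network, for unrelated reasons. The local lemma uses independence between distant choices. Linear algebra correlates distant choices so that their errors cancel.

**Hard constraints and the local lemma:** In multipath routing each pair needs several disjoint paths, so its choices are necessarily dependent. Srinivasan [20] introduced dependent rounding under cardinality constraints and applied it to this problem. Chekuri and Idleman [8] decomposed the fractional solution into whole tuples of disjoint paths and chose one tuple per pair independently. This made the local lemma available, with $d$ counting all the edges of a tuple. They observed that such a bound does not seem easy to reach through dependent rounding.

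The difficulty is general. Swap rounding gives Chernoff bounds for matroid bases [9]. Bansal [2] showed that every iterated rounding procedure with slack $\delta$ can be randomized to satisfy Bernstein's inequality, with the exponent multiplied by $\delta/20$. To control many constraints with these inequalities one takes a union bound, and the size of the instance reappears. The combined guarantees of Bansal and Nagarajan [4] also lose logarithms of the size.

From the other side, the local lemma has been extended to assignment constraints [12] and to spaces with resampling oracles, such as permutations and spanning trees of complete graphs [13]. A general rounding procedure offers no way to resample locally. Recent papers study discrepancy under quota or matroid constraints [1, 7, 10]. We know of no earlier local lemma for general iterated rounding.

**Our contribution:** We replace the union bound by a local condition in the full generality of Bansal's framework. The main result is Theorem 4. It has the following consequences, in all of which marginals are preserved exactly.

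- *Clauses.* From the point $(1/2,\dots,1/2)$, any procedure with slack $\delta$ can be steered to a satisfying assignment of any $r$-CNF formula with at most $2^{\delta r}/(120r^4)$ occurrences per variable. The statement is false for $2^{\delta r}$ occurrences when $1/\delta$ is an integer dividing $r$.
- *Arbitrary events.* Take events that each depend on at most $r$ uniform bits, and strengthen the usual symmetric LLL condition by a factor $O(r^3)$. Then some assignment avoids all events and meets the Beck–Fiala bound [6], up to a factor $r$, for any given matrix. The same holds for Spencer's bound [19], up to a factor $O(r^{3/2})$.
- *Linear side constraints.* Suppose the coefficients lie in $[-1,1]$, with at most $s$ nonzeros per row and $D$ per column. For constant slack, all rows meet Bernstein-type bounds with $\log(2sD)$ in place of the logarithm of the number of rows.
- *Multipath routing.* In Srinivasan's model with paths of at most $d$ edges, every edge load is preserved within $4d+1$. The same routing satisfies LLL-type congestion bounds. It also protects each pair against its own list of failure scenarios, provided each scenario spares enough of that pair's fractional flow (Theorem 11).

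The proof does not resample. Each variable carries an auxiliary number that bounds the total danger of the events containing it. As this number grows, both values of the variable are treated as more likely. The walk is therefore in twice as many coordinates. The main observation is that, for a suitable inflation rule, each variable still accounts for at most $\delta$ directions of positive curvature.

Several ingredients are borrowed. Trace arguments for walks in a subspace come from [2, 3], and truncating steps at the faces of a polytope is used in [4]. Setting endangered variables aside goes back to Beck [5]. We recall potentials with auxiliary variables and a concave reserve from 2026 preprints on the algorithmic Kadison–Singer problem, by Ezeunala and Jiang and by Kathuria. No result from these works is needed below.

## 2 Background on iterated rounding

Let $P\subseteq[0,1]^n$ be a polytope. For $x\in P$, let $F(x)=\{i:0<x_i<1\}$. Let $T(x)$ be the linear space parallel to the smallest face of $P$ containing $x$. Its vectors vanish outside $F(x)$.

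**Guides and slack:** Following [2], we describe a rounding procedure by the moves it permits. A *guide with slack* $\delta\in(0,1]$ receives the walk $x^0,\dots,x^t$ so far, where $x^t$ is not integral. It returns a subspace
$$W\subseteq T(x^t)\qquad\text{with}\qquad \dim W\ge\delta|F(x^t)|.$$
A walk *obeys* the guide if always $x^{t+1}\in P\cap(x^t+W)$. A coordinate that becomes integral never moves again.

Running times count exact real operations, including elementary functions. They also count calls to the guide and to a routine that intersects a line with $P$.

We use two known guides and prove their properties for completeness. The first is the Beck–Fiala argument with slack [2, 6, 15].

► **Lemma 1.** *Let $P$ be the cube and $\sigma=1$, or let $P$ be a matroid base polytope and $\sigma=1/2$. Let the columns of a real matrix $A$ have $\ell_1$-norm at most $t$, and let $0<\varepsilon<\sigma$. There is a guide with slack $\sigma-\varepsilon$ such that every obedient walk from $x$ to an integral point $X$ satisfies $\|A(X-x)\|_\infty\le t/\varepsilon$.*

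**Proof.** At every point $\dim T\ge\sigma|F|$. For the cube this is clear. For a matroid, standard uncrossing shows that the tight rank constraints are spanned by a chain of sets. Each difference of consecutive sets has an integral coordinate sum, so it contains either no fractional coordinates or at least two. The chain thus imposes at most $|F|/2$ equations on $F$.

The guide holds fixed each row whose $\ell_1$-norm on $F$ exceeds $t/\varepsilon$. There are at most $\varepsilon|F|$ such rows. Once released, a row can change by at most $t/\varepsilon$. ◀

The second is a version of the regularization argument of Pesenti and Vladu [17].

► **Lemma 2.** *Let $A\in[-1,1]^{n\times n}$ and $0<\varepsilon<1$. The cube has a guide with slack $1-\varepsilon$ with the following property. Every obedient walk from $x$ to an integral point $X$, with steps of Euclidean length at most $1/(2n)$, satisfies $\|A(X-x)\|_\infty\le15\varepsilon^{-3/2}\sqrt n$.*

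**Proof.** Let $a_1,\dots,a_{2n}$ be the rows and their negatives, and put $y_j=a_j\cdot(x^t-x)$. Define
$$\Omega=\min_{b>\max_j y_j}\Big(b+\sum_j\frac1{b-y_j}\Big).$$
Then $\max_jy_j\le\Omega$, and initially $\Omega=2\sqrt{2n}$. At the minimizer the numbers $\pi_j=(b-y_j)^{-2}$ sum to one, so $b-y_j\ge1$. A step $u$ has $|a_j\cdot u|\le1/2$. Keeping $b$ fixed shows that the step increases $\Omega$ by at most
$$\sum_j\pi_j\,a_j\cdot u+2\sum_j\pi_j^{3/2}(a_j\cdot u)^2 .$$

Let $s=|F(x^t)|$ and $\beta=\varepsilon s/3$, and restrict all vectors to $F(x^t)$. While $s\ge6/\varepsilon$, the guide requires $u$ to be orthogonal to:

1. the two vectors $x^t-\frac12\mathbf 1$ and $\sum_j\pi_ja_j$;
2. the rows with $\pi_j>1/\beta$;
3. the eigenvectors of $\sum_{\pi_j\le1/\beta}\pi_j^{3/2}a_ja_j^{\mathsf T}$ with eigenvalue above $s\beta^{-3/2}$.

The last matrix has trace at most $s\beta^{-1/2}$. Each item therefore costs at most $\beta$ dimensions, and the slack is $1-\varepsilon$.

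A step raises $\Omega$ by at most $2(3/\varepsilon)^{3/2}\|u\|^2/\sqrt s$. It lowers $E=\sum_ix^t_i(1-x^t_i)\le s/4$ by exactly $\|u\|^2$, and hence lowers $\sqrt E$ by at least $\|u\|^2/\sqrt s$. The total increase of $\Omega$ is at most $(3/\varepsilon)^{3/2}\sqrt n$. Once $s<6/\varepsilon$ the guide imposes nothing, which adds an error of at most $6/\varepsilon$. ◀

**Tests and their weights:** A *test* with nonempty scope $S\subseteq[n]$ is a function
$$\varphi(\xi)=\prod_{i\in S}\varphi_i(\xi_i),\qquad \xi\in\{0,1\}^n,$$
where each $\varphi_i:\{0,1\}\to\mathbb R_{\ge0}$ is not identically zero. A point $\xi$ *passes* the test if $\varphi(\xi)<1$. Given $x$ and $\eta\in(0,1]$, the *weight* of the test is
$$w(\varphi)=\prod_{i\in S}\big(\varphi_i(0)(1-x_i+\eta)+\varphi_i(1)(x_i+\eta)\big).$$
For $\eta=0$ this would be the expectation of $\varphi$ under independent rounding.

The indicator of a partial assignment is a test. So any event can be covered by tests, one for each assignment to its variables that makes it occur. A linear inequality needs only one test.

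► **Lemma 3.** *Let $a\in[-1,1]^n$ have between $1$ and $s$ nonzero entries. Let $V=\sum_ia_i^2x_i(1-x_i)$, $\eta=1/s$ and $R\ge3$. Put*
$$b(V,R)=\min\Big\{2\max\big(R+6,\sqrt{(R+6)V}\big),\ \frac{(V+3)R}{\ln R}\Big\}.$$
*There is a test on the support of $a$, of weight at most $e^{-R}$, that $\xi$ passes only if $a\cdot(\xi-x)<b(V,R)$.*

**Proof.** Take $\varphi(\xi)=\exp(\theta(a\cdot(\xi-x)-b))$ with $\theta>0$ and $b=b(V,R)$. A mean-zero random variable $Y$ with $|Y|\le1$ satisfies $\mathbf Ee^{\theta Y}\le1+(e^\theta-1-\theta)\mathbf EY^2$. Inflation by $\eta$ adds at most $2\eta e^\theta$ to each such factor. Thus
$$\ln w(\varphi)\le-\theta b+(e^\theta-1-\theta)V+2e^\theta .$$
If the first term defines $b$, take $\theta=\min(1,\sqrt{(R+6)/V})$ and use $e^\theta-1-\theta\le\theta^2$. Otherwise take $\theta=\ln R$. In both cases the right side is at most $-R$. ◀

## 3 A local lemma via a guided walk

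We can now state the main result.

► **Theorem 4.** *Let $P\subseteq[0,1]^n$ have a guide with slack $\delta$. Let $x\in P$ and $\eta\in(0,1]$. Let $\varphi_1,\dots,\varphi_m$ be tests with scopes $S_1,\dots,S_m$, and suppose that*
$$\sum_{j:\,i\in S_j}w(\varphi_j)^{\delta}\le\frac{\eta^4}{16}\qquad\text{for every }i\in[n].\tag{1}$$
*Then there is a random walk from $x$ that obeys the guide and, with probability one, ends at a point $X\in P\cap\{0,1\}^n$ passing all the tests. It satisfies $\mathbf E[X]=x$, its steps have length at most $1/(2n)$, and its expected running time is polynomial in $n$, $m$ and $1/\eta$.*

**The state of the walk:** Put $\rho=\eta^2/4$. For scalars $x\in[0,1]$ and $g\in[\rho,1/\rho]$ define
$$\chi(x)=(x+\rho)(1-x+\rho),\qquad h(x,g)=\sqrt{g\,\chi(x)}.$$
We have $\rho\le\chi\le9/16$. Hence $h\ge\rho$ always, and $h\ge1$ when $g=1/\rho$.

From now on $x$ denotes the current point. The state is $y=(x,g)\in P\times[\rho,1/\rho]^n$, together with a set $I$ of *active* variables. Initially $I=[n]$ and every $g_i$ equals $5\rho$. For active $i$, the inflated probabilities of its two values are
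$$z_i^0=1-x_i+h(x_i,g_i),\qquad z_i^1=x_i+h(x_i,g_i).$$
Writing $\varphi_{ji}$ for the factors of $\varphi_j$, we set
$$z_{ji}=\varphi_{ji}(0)z_i^0+\varphi_{ji}(1)z_i^1\qquad(i\in S_j\cap I).$$

An active variable *retires* in either of two cases.

- If $x_i\in\{0,1\}$, each $z_{ji}$ is replaced by the constant $\varphi_{ji}(x_i)$.
- Otherwise, if $g_i=1/\rho$, each $z_{ji}$ is replaced by the constant $\max(\varphi_{ji}(0),\varphi_{ji}(1))$.

After retirement $g_i$ is fixed, although in the second case $x_i$ may keep moving. Neither replacement increases $z_{ji}$. In both cases the new constant is at least $\varphi_{ji}(X_i)$, where $X$ is the eventual output.

Let $\kappa=\rho^3/(2n)$ and $L=\ln(2n)/\rho$. Define
$$\Psi_j=\prod_{i\in S_j}z_{ji}^{\delta},\qquad Q_i=\sum_{j:\,i\in S_j}\Psi_j,\qquad K=\kappa\sum_{i=1}^n\big(1-x_i^2+\rho^{-2}-g_i^2\big).$$
The term $K$ lies in $[0,\rho]$. Its strict concavity will absorb discretization errors. For $i\in I$ put
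$$f_i=2\rho+Q_i/\rho+K-g_i .$$
The invariant of the algorithm is
$$\Phi:=\sum_{i\in I}e^{Lf_i}\le1.\tag{2}$$
It implies $f_i\le0$, and therefore
$$g_i\ge2\rho\quad\text{and}\quad Q_i<1\qquad\text{for all }i\in I.\tag{3}$$

Initially $h^2\le45\rho/16\le\eta^2$, so (1) gives $Q_i\le\rho^2$. Thus $f_i\le-\rho$ and (2) holds. A retirement removes one term of $\Phi$ and increases no other term, so it preserves (2).

We need a direction in which no $f_i$ changes to first order and $\Phi$ decreases to second order. The next two lemmas provide it. In the first, derivatives are taken in the two coordinates $(x_i,g_i)$, and $N_i=-\nabla^2h(x_i,g_i)$.

► **Lemma 5.** *Fix an active variable $i$ and numbers $\mu_j\ge0$, not all zero, for the tests containing it. Let*
$$G_i=\sum_j\mu_j\frac{\nabla z_{ji}\nabla z_{ji}^{\mathsf T}}{z_{ji}^2},\qquad c_i=\sum_j\mu_j\frac{\varphi_{ji}(0)+\varphi_{ji}(1)}{z_{ji}} .$$
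*Then $N_i$ is positive definite and $\operatorname{tr}\big((G_i+c_iN_i)^{-1}G_i\big)\le1$.*

**Proof.** We drop the index $i$ and write $h=\sqrt g\,\psi(x)$, where $\psi^2=\chi$. Since $\chi''=-2$,
$$\det N=\frac{-\psi\psi''-(\psi')^2}{4g}=\frac{-\chi''}{8g}=\frac1{4g},\qquad h_g^2=\frac{\chi}{4g}.$$
Also $h_{gg}<0$, so $N$ is positive definite.

Let $\alpha_b=\sum_j\mu_j\varphi_j(b)/z_j$ for $b\in\{0,1\}$, so that $c=\alpha_0+\alpha_1$. The vector $\nabla z_j/z_j$ is a convex combination of the two vectors $\nabla z^b/z^b$, with coefficients $\varphi_j(b)z^b/z_j$. Convexity of the square gives
$$G\preceq\frac{\alpha_0}{z^0}\nabla z^0(\nabla z^0)^{\mathsf T}+\frac{\alpha_1}{z^1}\nabla z^1(\nabla z^1)^{\mathsf T}.$$
The vectors $\nabla z^0=(h_x-1,h_g)$ and $\nabla z^1=(h_x+1,h_g)$ have determinant $-2h_g$. Moreover $z^0z^1\ge\chi$, because $h\ge\rho$. Therefore
$$\det G\le\frac{4\alpha_0\alpha_1h_g^2}{z^0z^1}\le\frac{c^2}{4g}=\det(cN).$$
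So the two nonnegative eigenvalues $\nu_1,\nu_2$ of $(cN)^{-1}G$ satisfy $\nu_1\nu_2\le1$. This is equivalent to
$$\frac{\nu_1}{1+\nu_1}+\frac{\nu_2}{1+\nu_2}\le1,$$
and the left side is the required trace. ◀

► **Lemma 6.** *Let $\lambda_j\ge0$, and let $q$ be the Hessian quadratic form of $\sum_j\lambda_j\Psi_j$ at the current state. Every nonzero subspace $U$ of directions with $\dim U\ge\delta|I|$ contains a unit vector $v$ with $q(v)\le0$.*

**Proof.** Put $\mu_j=\lambda_j\Psi_j$ and discard the tests with $\mu_j=0$. The form $q$ depends only on the coordinates $(x_i,g_i)$ of active variables that occur in a remaining test. We work in these coordinates.

Let $\sigma_j$ be the gradient of $\sum_{i\in S_j\cap I}\ln z_{ji}$, and set $G=\sum_j\mu_j\sigma_j\sigma_j^{\mathsf T}$. The $2\times2$ diagonal blocks of $G$ are the matrices $G_i$ of Lemma 5. We have
$$-\nabla^2\ln z_{ji}=\frac{\nabla z_{ji}\nabla z_{ji}^{\mathsf T}}{z_{ji}^2}+\frac{\varphi_{ji}(0)+\varphi_{ji}(1)}{z_{ji}}N_i .$$
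Differentiating $\Psi_j=\exp(\delta\sum_i\ln z_{ji})$ twice now shows that $q$ has matrix
$$\delta^2G-\delta B,$$
where $B$ is block diagonal with positive definite blocks $G_i+c_iN_i$.

Suppose $q$ is positive definite on $U$. Then $U$ projects injectively onto our coordinates. The positive semidefinite matrix $\delta B^{-1/2}GB^{-1/2}$ therefore has at least $\dim U$ eigenvalues greater than one. Its trace exceeds $\dim U\ge\delta|I|$. By Lemma 5 its trace is at most $\delta|I|$, a contradiction. ◀

**One step:** Suppose $x$ is not integral and all due retirements have been made, so that $I\subseteq F(x)$. Obtain $W$ from the guide and let
$$U=\{v=(u,\gamma)\in W\times\mathbb R^I:\ \nabla f_i\cdot v=0\text{ for all }i\in I\}.$$
We have added $|I|$ coordinates and $|I|$ equations. Hence $\dim U\ge\dim W\ge\delta|F(x)|$, which is positive and at least $\delta|I|$. Apply Lemma 6 with $\lambda_j=\sum_{i\in S_j\cap I}e^{Lf_i}$. It gives a unit vector $v\in U$ with
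$$\sum_{i\in I}e^{Lf_i}\,v^{\mathsf T}(\nabla^2Q_i)v\le0.\tag{4}$$
Such a vector is found by diagonalizing $q$ on $U$ with symmetric Gaussian elimination.

► **Lemma 7.** *There is a step length $\tau=(\rho/n)^{O(1)}$, with $\tau\le\kappa$, for which the following holds. If (2) holds at $y$, then it holds at $y+tv$ whenever $|t|\le\tau$, $x+tu\in P$, and $g_i+t\gamma_i\le1/\rho$ for all $i\in I$.*

**Proof.** By (3) and $\kappa\le\rho$, the segment from $y$ to $y+tv$ stays in the state space. On $[0,1]\times[\rho,1/\rho]$ the polynomial $g\chi(x)$ takes values in $[\rho^2,1/\rho]$. So the derivatives of $h$ of order at most three are bounded by $\rho^{-O(1)}$. The normalized quantity $z_{ji}/(\varphi_{ji}(0)+\varphi_{ji}(1))$ equals $h$ plus an affine function of $x_i$ with values in $[0,1]$. It is at least $\rho$, so the same kind of bound holds for $\ln z_{ji}$.

Hence, for each nonzero $\Psi_j$, the first three derivatives of $\ln\Psi_j$ along the segment are bounded by some $H_0=(n/\rho)^{O(1)}$ with $H_0\ge1$. Within distance $1/H_0$ of $y$, the first three derivatives of $\Psi_j$ are then at most $5eH_0^3\Psi_j(y)$ in absolute value. Sum over $j$ and use $Q_i(y)<1$. This gives $H=(n/\rho)^{O(1)}$, with $H\ge H_0$, that bounds the second and third derivatives of every $f_i$ along the segment within distance $1/H$ of $y$.

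Take $\tau=\kappa/(LH^2)$ and write $\Delta_i=f_i(y+tv)-f_i(y)$. Since $\nabla f_i\cdot v=0$, Taylor's theorem gives
$$|\Delta_i|\le\frac{Ht^2}2,\qquad \Delta_i\le\frac{t^2}{2\rho}v^{\mathsf T}(\nabla^2Q_i)v-\kappa t^2+\frac{H|t|^3}6 .$$
As $|L\Delta_i|\le1$, we have $e^{L\Delta_i}\le1+L\Delta_i+L^2\Delta_i^2$. Multiply by $e^{Lf_i(y)}$, sum over $i\in I$, and apply (4):
$$\Phi(y+tv)\le\Phi(y)\Big(1+Lt^2\Big(-\kappa+\frac{H|t|}6+\frac{LH^2t^2}4\Big)\Big)\le\Phi(y).\qquad◀$$

Let $t_+$ and $t_-$ be the largest lengths that Lemma 7 allows in the directions $v$ and $-v$. Both are positive, since $u\in T(x)$ and active variables have $g_i<1/\rho$. The algorithm moves to $y+t_+v$ with probability $t_-/(t_++t_-)$, and to $y-t_-v$ otherwise. It then makes all due retirements, one at a time. It repeats until $x$ is integral.

**Proof of Theorem 4.** The walk obeys the guide and preserves (2). Its steps have length at most $\tau\le1/(2n)$, and $y$ is a bounded martingale.

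A step increases $\|y\|^2\le2n/\rho^2$ by $t_+t_-$ in expectation. So the expected number of steps with $t_+=t_-=\tau$ is at most $2n/(\rho\tau)^2$. In any other step, a move shorter than $\tau$ is taken with probability at least $1/2$. Such a move retires a variable or lowers the dimension of the smallest face containing $x$. This happens at most $2n$ times, so the expected number of these steps is at most $4n$. The running time follows, and optional stopping shows that $\mathbf E[X]$ is the starting point.

At the end every variable has retired. Fix a test $j$ and let $i$ be the last variable of $S_j$ to retire. Just before it retires, $\Psi_j\le Q_i<1$ by (3). Just after, $\Psi_j$ is a constant that is no larger, and this constant is at least $\varphi_j(X)^\delta$. Hence $\varphi_j(X)<1$. ◀

### 3.1 Discrepancy bounds and tightness

The following corollary collects three convenient forms of condition (1).

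► **Corollary 8.** *Let $P$ have a guide with slack $\delta$ and let $x\in P$. In each case below there is a walk as in Theorem 4 whose endpoint $X$ has the stated property.*

*(a) Let $x=\frac12\mathbf 1$. Consider a CNF formula with exactly $r$ distinct variables per clause and at most $2^{\delta r}/(120r^4)$ clauses per variable. Then $X$ satisfies the formula.*

*(b) Let $x=\frac12\mathbf 1$, $r\ge2$ and $\delta=1-1/r$. Consider events, given by truth tables, that each depend on between $1$ and $r$ variables. Suppose that for each variable, the uniform probabilities of the events depending on it sum to at most $1/(240r^4)$. Then $X$ avoids all the events.*

*(c) Let the rows $a_j$ of a matrix have entries in $[-1,1]$, with at most $s$ nonzeros per row and $D$ per column. Put $V_j=\sum_ia_{ji}^2x_i(1-x_i)$ and $R=\delta^{-1}\ln(32Ds^4)$. Then $|a_j\cdot(X-x)|<b(V_j,R)$ for all $j$.*

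**Proof.** For (a) and (b) take $\eta=1/r$. The indicator of an assignment to $r'\le r$ variables has weight $(1/2+1/r)^{r'}\le e^22^{-r'}$. Part (a) follows from $16e^2<120$. For $\delta=1-1/r$, the $\delta$-th power of this weight is at most $2e^22^{-r'}$. Part (b) follows from $32e^2<240$. For (c), apply Lemma 3 to $a_j$ and $-a_j$, and note that $2De^{-\delta R}=1/(16s^4)$. ◀

Combining this with Lemmas 1 and 2 shows that the Beck–Fiala and Spencer theorems hold inside the solution set of a local lemma instance.

► **Corollary 9.** *Let $0<\varepsilon<1$. Take a formula as in Corollary 8(a) with $\delta=1-\varepsilon$, or events as in Corollary 8(b) with $\varepsilon=1/r$.*

1. *For every matrix $A$ whose columns have $\ell_1$-norm at most $t$, some solution $X$ has $\|A(X-\frac12\mathbf 1)\|_\infty\le t/\varepsilon$.*
2. *For every $A\in[-1,1]^{n\times n}$, some solution $X$ has $\|A(X-\frac12\mathbf 1)\|_\infty\le15\varepsilon^{-3/2}\sqrt n$.*

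For formulas these error bounds do not depend on the number of clauses per variable, which may be exponential in $r$.

Lemma 1 also applies to a spanning tree polytope with the vertex degree rows, using $t=2$ and $\varepsilon=1/4$. It yields a random spanning tree with the given marginals, whose degrees are within $8$ of their fractional values. The tree passes any given family of tests satisfying (1) with $\delta=1/4$.

The exponent in (1) is best possible when $1/\delta$ is an integer.

► **Lemma 10.** *Let $1/\delta$ be an integer dividing $r$. There is a polytope containing $\frac12\mathbf 1$, with a guide of slack $\delta$, and an $r$-CNF formula with $2^{\delta r}$ clauses per variable that no integral point of the polytope satisfies.*

**Proof.** Split $r$ variables into $\delta r$ blocks of size $1/\delta$. Let $P$ consist of the points of the cube that are constant on each block. Then $\dim T(x)=\delta|F(x)|$ everywhere. Exclude each of the $2^{\delta r}$ integral points by one clause. ◀

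Some slack is thus necessary. In particular, we obtain no size-independent bound for general edge-based flow polytopes. A unit flow split over two long disjoint paths has only one degree of freedom, and two long clauses exclude both of its roundings.

### 3.2 Multipath routing from given collections of paths

We return to the model of [20] and [8, Section 3.2]. Pair $i$ has a collection $\mathcal P_i$ of edge-disjoint candidate paths and must select $k_i$ of them. A fractional solution gives each candidate a value $y_p\in[0,1]$, with $\sum_{p\in\mathcal P_i}y_p=k_i$. The fractional load of an edge $e$ is $\ell_e=\sum_{p\ni e}y_p$.

We add correlated failures to the model. Each pair lists at most $M$ *scenarios*, and each scenario is an arbitrary set of edges that may fail together. A path *survives* a scenario if it avoids that set.

► **Theorem 11.** *There is an absolute constant $c$ with the following property. Suppose every candidate has at most $d$ edges, and put $\Lambda=\ln(d+M+15)$. Suppose that in each scenario of each pair, that pair's surviving candidates have total value at least $c\Lambda$. Then in expected polynomial time we can select exactly $k_i$ paths from each $\mathcal P_i$ such that:*

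1. *each path $p$ is selected with probability $y_p$;*
2. *each pair has a selected path that survives in each of its scenarios;*
3. *the load of every edge $e$ differs from $\ell_e$ by at most*
$$\min\Big\{4d+1,\ \ c\big(\sqrt{\ell_e\Lambda}+\Lambda\big),\ \ c(\ell_e+1)\frac{\Lambda}{\ln\Lambda}\Big\}.$$

**Proof.** We first remove tiny values. Form a $0/1$ matrix with a row for each edge and a row for the survivors of each scenario of each pair. Its columns have at most $\Delta=d+M$ ones. Put $N=4\Delta$.

The fractional parts of $Ny$ have an integral sum on each $\mathcal P_i$, so they lie in the base polytope of a partition matroid. Round them by Theorem 4 with no tests, using the guide of Lemma 1 with $\varepsilon=1/4$. Add back the integer parts and divide by $N$. The result is a fractional solution $y'$ with $\mathbf E[y']=y$ whose entries are multiples of $1/N$. Every row has changed by at most $4\Delta/N=1$. Discard the paths with $y'_p=0$.

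Set $s=c_1\Delta^3$, $\eta=1/s$ and $R=4\ln(32\Delta s^4)$. For a large absolute constant $c_1$ we have $s\ge N(d^2+1)$ and $s\ge N(R+2)$. Also $R=\Theta(\Lambda)$. We use two kinds of tests, with weights measured at $y'$.

- An edge with $\ell_e\le d^2$ lies on at most $N(d^2+1)\le s$ remaining paths. If it lies on any, take the tests of Lemma 3 for its row and for the negated row. Here $V\le\ell_e+1$.
- For each scenario, take a minimal set $S$ of survivors with $y'(S)\ge R+1$. It exists when $c$ is large. Minimality gives $|S|\le N(R+2)\le s$. The test $\prod_{p\in S}(1-\xi_p)$ has weight at most $\exp(-y'(S)+\eta|S|)\le e^{-R}$.

Each path occurs in at most $2\Delta$ tests, each of weight at most $e^{-R}$. So (1) holds with $\delta=1/4$. Apply Theorem 4 to $y'$ in the base polytope of the partition matroid given by the requirements $k_i$. Use the guide of Lemma 1 for the edge rows only, with $t=d$ and $\varepsilon=1/4$.

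The first two conclusions are immediate. The guide bounds the total error on every edge by $4d+1$. If $\ell_e\le d^2$, the tests bound it by $1+b(\ell_e+1,R)$, which gives the other two estimates. If $\ell_e>d^2$, those estimates follow from $4d+1\le5\sqrt{\ell_e}$. ◀

Without scenarios, bounds of each of these forms are known separately from different algorithms [12, 14, 15, 21]. In Theorem 11 they hold for one routing, without the factors of $\log n$ in the combined bound of [4]. The parameter $d$ is the length of a single path, and no bound depends on the $k_i$. The additive bound is also independent of the number of scenarios.

## References

1. E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.
2. N. Bansal. On a generalization of iterated and randomized rounding. In *STOC*, 2019. arXiv:1811.01597.
3. N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. In *STOC*, 2017.
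4. N. Bansal and V. Nagarajan. Approximation-friendly discrepancy rounding. In *IPCO*, 2016. arXiv:1512.02254.
5. J. Beck. An algorithmic approach to the Lovász local lemma I. *Random Structures & Algorithms*, 2(4), 1991.
6. J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1), 1981.
7. K. Bérczi, S. Liu, V. Reis, and J. Tarnawski. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983, 2026.
8. C. Chekuri and M. Idleman. Congestion minimization for multipath routing via multiroute flows. In *SOSA*, 2018.
9. C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.
10. E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.
11. P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.
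12. D. G. Harris and A. Srinivasan. The Moser–Tardos framework with partial resampling. *Journal of the ACM*, 66(5), 2019.
13. N. J. A. Harvey and J. Vondrák. An algorithmic proof of the Lovász local lemma via resampling oracles. In *FOCS*, 2015.
14. R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani. Global wire routing in two-dimensional arrays. *Algorithmica*, 2, 1987.
15. T. Király, L. C. Lau, and M. Singh. Degree bounded matroids and submodular flows. *Combinatorica*, 32(6), 2012.
16. R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57(2), 2010.
17. L. Pesenti and A. Vladu. Discrepancy minimization via regularization. In *SODA*, 2023.
18. P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4), 1987.
19. J. Spencer. Six standard deviations suffice. *Transactions of the AMS*, 289(2), 1985.
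20. A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *FOCS*, 2001.
21. A. Srinivasan. An extension of the Lovász local lemma, and its applications to integer programming. *SIAM Journal on Computing*, 36(3), 2006.
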